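# Adaptive Weak Collocation Regression: learning elliptic stochastic dynamics from dense high-dimensional snapshots without a rank condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Collocation Regression learns a stochastic differential equation (SDE) from unpaired snapshots by turning the weak Fokker–Planck equation into a linear system. Its error bound assumes that this system has full rank, and the dependence on the dimension is unknown. We remove the rank assumption and obtain bounds polynomial in the dimension by choosing the test functions adaptively. We assume smooth, bounded, uniformly elliptic coefficients that are affine in the unknown parameters, independent samples, and inverse-polynomial spacing between snapshots.

For any finite list of bounded observables, a sequence of least-squares fits finds, in polynomial time, an SDE that reproduces their means away from time zero. Given the initial law and a classifier between simulated populations, the same method matches the marginals in total variation. Anything that some procedure can estimate from these marginals, uniformly over the model, is then recovered from polynomially more samples. We construct the classifier for unit diffusion, a Gaussian mixture initial law and drift of norm at most $b$, at the cost of a factor $e^{b^2T/2}$ on the horizon $T$.

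We also prove lower bounds. On a linear family that our method solves in polynomial time, fixed test functions or a coarse first time gap require exponentially many, or exponentially accurate, statistical queries. If one-way functions exist, total variation learning in polynomial time is impossible in general without the classifier.

## 1 Introduction

Many experiments record a population at several times without following its members. Single-cell sequencing is the standard example, since each measured cell is destroyed. Such records are called aggregate data, or snapshots, and the task is to find an SDE whose marginal laws explain them. The state often has many coordinates, so a central question is how the cost grows with the dimension $d$.

Lu, Zeng, Jiang, Zhu and Hu [1] introduced Weak Collocation Regression (WCR) for this task. They expand the drift and diffusion in a dictionary, test the Fokker–Planck equation against random Gaussian kernels, and solve the resulting linear system. Building on [2], they prove the error bound $C(N^{-1/2}\Delta t^{-1}+\Delta t^\alpha)$ for $N$ samples per snapshot, spacing $\Delta t$ and a scheme of order $\alpha$. The bound assumes that the matrix has full column rank, and $C$ contains the norm of its pseudo-inverse. They note that the method slows down in very high dimension and suggest choosing the kernels actively.

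The recent weak-form bound of Nguyen and Malysheva [3] also depends on a smallest singular value. Identifiability is understood for linear SDEs [4], gradient flows [5] and generic initial densities [6], but uniqueness alone does not bound the cost of learning. Convex formulations exist for potential-driven dynamics [7, 8]. For general drifts, methods that compare simulations with data [9, 10] solve nonconvex problems. The closest guarantee is that of Bonalli and Rudi [11], who control the learned marginals without assuming identifiability. Their method estimates a $d$-dimensional density and does not give bounds polynomial in $d$. We know of no earlier guarantee for general nonlinear, non-gradient dictionaries that is polynomial in both the dimension and the number of unknowns.

In this work we prove such a guarantee for smooth, bounded, uniformly elliptic models observed at inverse-polynomial spacing. There are three results.

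1. **Polynomial time without a rank condition.** Adaptive WCR converges globally to an SDE that matches any given finite list of bounded observables. The initial law is arbitrary and unknown. Both the drift and the state-dependent diffusion may be unknown, and there is no exponential factor in the horizon or the Lipschitz constant (Theorem 1(a)).
2. **The weak form loses at most a polynomial.** Given the initial law and a classifier between simulated populations, the method matches the marginals in total variation. It therefore competes with every estimator, up to a polynomial in the sample size (Theorem 1(b, c) and Corollary 1). Both positive results exclude a short interval after time zero.
3. **Each ingredient is needed in general.** In the statistical query model, fixed test functions and coarse snapshots each cost $e^{\Omega(d)}$ (Theorem 2). Total variation learning also needs knowledge of the initial law, and it is computationally hard without the classifier if one-way functions exist (Theorem 3).

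Several tools are borrowed. Adjoint test functions are standard in error estimation [12]. Refuting models with a discriminator and counting the refutations by a volume argument comes from reinforcement learning [13, 14, 15], where the search over models is generally not efficient. The comparison of two candidates is a Scheffé test [16]. Our search is efficient because every fit is convex and because Lemma 4 reduces a whole confidence ellipsoid to its axes. That lemma is related in spirit to the tangential cone condition [17]. Theorem 2 combines the hidden-direction method [18] with a perfect state transfer chain [19]. For a cryptographic barrier in the related problem of score estimation, see [20].

## 2 Methodology

We consider the model

$$dX_t=\mu_\theta(X_t)\,dt+\sqrt{2D_\theta(X_t)}\,dW_t,\qquad X_0\sim p_0,$$

on $\mathbb R^d$, with a known dictionary and unknown coefficients $\theta\in\mathbb R^n$:

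$$\mu_\theta=\mu^0+\sum_{j=1}^n\theta_j\mu^j,\qquad D_\theta=D^0+\sum_{j=1}^n\theta_jD^j.$$

Let $p_t^\theta$ be the law of $X_t$, let $P_t^\theta$ be the Markov semigroup, and let $\mathcal L_\theta=\mu_\theta\cdot\nabla+D_\theta:\nabla^2$ be the generator. With $\mathcal K\psi=(\mu^j\cdot\nabla\psi+D^j:\nabla^2\psi)_{j=1}^n$, we have $\mathcal L_{\theta'}-\mathcal L_\theta=(\theta'-\theta)\cdot\mathcal K$.

The true parameter is $\theta^*$, and $p_t=p_t^{\theta^*}$. At each of the times $0=t_0<\dots<t_L=T$ we observe $N$ samples from $p_{t_l}$. All samples are independent. The largest time gap is $\Delta t$.

We write $\langle p,f\rangle=\int f\,dp$ and use the total variation norm $\|p-q\|=\sup_{|f|\le1}\langle p-q,f\rangle$. The density of $\mathcal N(0,\gamma^2I)$ is $\phi_\gamma$, and $f_\gamma=f*\phi_\gamma$.

**Assumption 1.** A known number $B\ge2$ bounds the size of the problem as follows.

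1. We have $d,n,T\le B$. The parameter $\theta^*$ lies in a known compact convex set $\Theta\subset\{|\theta|\le B\}$.
2. Let $\Theta^+$ be the set of points within distance $1$ of $\Theta$. For $\theta\in\Theta^+$, the coefficients belong to $C_b^\infty$, and $D_\theta\succeq I/B$. All entries of $\mu_\theta$ and $D_\theta$, and their partial derivatives of order at most four, are bounded by $B$.

Nothing is assumed about $p_0$, identifiability or rank. Remark 1 treats polynomial dictionaries.

### 2.1 Propagate the test functions backward in time

WCR fixes its test functions in advance. We instead smooth an observable with a Gaussian kernel and propagate it backward under a candidate model.

**Lemma 1.** Let $\theta,\theta'\in\Theta^+$, $|f|\le1$, $\gamma>0$, $0\le\tau\le T$ and $\psi_t=P^\theta_{\tau-t}f_\gamma$. Then

$$\langle p_\tau^{\theta'}-p_\tau^\theta,f_\gamma\rangle=\langle p_\tau^{\theta'},\psi_\tau\rangle-\langle p_0,\psi_0\rangle=(\theta'-\theta)\cdot\int_0^\tau\langle p_t^{\theta'},\mathcal K\psi_t\rangle\,dt.\tag{1}$$

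*Proof.* The first equality is the definition of the semigroup. For the second, Itô's formula gives $\frac d{dt}\langle p_t^{\theta'},\psi_t\rangle=\langle p_t^{\theta'},(\partial_t+\mathcal L_{\theta'})\psi_t\rangle$, and $\partial_t\psi_t=-\mathcal L_\theta\psi_t$. ∎

### 2.2 Estimate a row from the snapshots

A *probe* is a triple $(\theta,l,f)$ with $\theta\in\Theta^+$, $1\le l\le L$ and $|f|\le1$. Put $\psi_t=P^\theta_{t_l-t}f_\gamma$ and

$$g=\langle p_{t_l}-p_{t_l}^\theta,f_\gamma\rangle,\qquad w=\int_0^{t_l}\langle p_t,\mathcal K\psi_t\rangle\,dt.$$

Lemma 1 gives $g=w\cdot(\theta^*-\theta)$. This is an exact linear equation for $\theta^*$, however poor the candidate $\theta$ is. It is exact because $w$ integrates against the observed marginals. Using the marginals of the candidate would give only a linearization.

Let $\hat p_l$ be the empirical law of a batch of samples at time $t_l$. We estimate $g$ and $w$ by

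$$\hat g=\langle\hat p_l,\psi_{t_l}\rangle-\langle\hat p_0,\psi_0\rangle,\qquad\hat w=\sum_{l'<l}(t_{l'+1}-t_{l'})\langle\hat p_{l'},\mathcal K\psi_{t_{l'}}\rangle.\tag{2}$$

The *row* of the probe is the pair $(\hat w,\hat y)$ with $\hat y=\hat g+\hat w\cdot\theta$. The values of $\psi_t$ and $\mathcal K\psi_t$ are computed by simulation (Appendix B).

### 2.3 Select the rows adaptively

There are two versions of the method. Version (a) takes a list $\mathcal F$ of $M$ measurable observables with values in $[-1,1]$.

Version (b) uses a *classifier*. Given $\theta,\theta'\in\Theta^+$, a time $t$ and numbers $\gamma,\eta>0$, it returns $f:\mathbb R^d\to[-1,1]$ such that

$$\langle p_t^{\theta'}-p_t^\theta,f_\gamma\rangle\ge B^{-1}\|(p_t^{\theta'}-p_t^\theta)*\phi_\gamma\|-\eta.\tag{3}$$

It therefore needs to achieve only a fraction $1/B$ of the best possible advantage. It depends on $p_0$, but not on $\theta^*$ or the snapshots. Such an $f$ always exists: take the sign of the difference of the smoothed densities. We allow $f$ to be given by a randomized routine with outputs in $[-1,1]$ and mean $f(x)$.

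**Algorithm 1 (Adaptive WCR).** For a target accuracy $\epsilon$, set

$$\eta=\frac{\epsilon}{B^{c_1}\log^2(e/\epsilon)},\quad\gamma=\eta^3,\quad k_*=\Big\lceil B^{c_0}\log\frac1\eta\Big\rceil,\quad\beta=\sqrt{4B^2+4k_*+2}.$$

The absolute constants $c_0,c_1$ are fixed in Appendix A. Split each snapshot into $k_*$ batches of size $\lfloor N/k_*\rfloor$. Start with no rows, and repeat the following at most $k_*$ times.

1. Find $\hat\theta\in\Theta$ that minimizes $J(\theta)=\sum_{\rm rows}(\hat y-\hat w\cdot\theta)^2$ over $\Theta$ to within $\eta^2$.
2. Put $V=I+\eta^{-2}\sum_{\rm rows}\hat w\hat w^\top$. Choose $v_1,\dots,v_n$ with $v_i^\top Vv_j=\delta_{ij}$. Then $|v_i|\le1$, so $\hat\theta+v_i\in\Theta^+$.
3. List the probes.
   - Version (a): list $(\hat\theta,l,f)$ for all $l$ and all $f\in\mathcal F$.
   - Version (b): for all $i,l$, obtain $f_{il}$ from (3) with $\theta=\hat\theta$, $\theta'=\hat\theta+v_i$ and $t=t_l$. List $(\hat\theta,l,f_{il})$ and $(\hat\theta+v_i,l,f_{il})$.
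4. Compute (2) for every listed probe, using the next unused batch of each snapshot.
5. If every probe has $|\hat g|<(\beta+2)\eta$, return $\hat\theta$. Otherwise add the row of one probe that violates this inequality.

### 2.4 Bound the error and the cost

Running time counts arithmetic operations, random draws, projections onto $\Theta$, and evaluations of the dictionary and the observables. In version (b), a call to the classifier or an evaluation of its output also counts as one step, and we set $M=1$.

**Theorem 1.** There is an absolute constant $c$ with the following property. Let Assumption 1 hold, let $\epsilon,\delta\in(0,1/2]$, and suppose that

$$N\ge B^c\epsilon^{-2}\log^8\frac{ML}{\epsilon\delta},\qquad\Delta t\le B^{-c}\epsilon^8.$$

Algorithm 1 runs in time polynomial in $B,L,M,1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns $\hat\theta$ after adding at most $cn\log(B/\epsilon)$ rows, and the following holds for all $t\in[\epsilon,T]$.

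**(a)** In version (a), $|\langle p_t-p_t^{\hat\theta},f\rangle|\le\epsilon$ for every $f\in\mathcal F$.

**(b)** In version (b), $\|p_t-p_t^{\hat\theta}\|\le\epsilon$.

**(c)** Suppose also that $D_\theta\equiv I$ and $\sup_x|\mu_\theta(x)|\le b$ for $\theta\in\Theta^+$, and that $p_0$ is a known mixture of at most $B$ Gaussians. Then (b) holds without an external classifier, in time $e^{b^2T/2}$ times a polynomial in the quantities above.

Appendix A proves the error bounds. Appendix B proves the running time and part (c).

The total variation bound transfers to any feature of the model, such as its coefficients, its interaction graph or a forecast beyond time $T$.

**Corollary 1.** Let $\Phi$ map $\Theta$ into a metric space. Suppose that some procedure knows $p_0$, draws $N'$ independent samples at adaptively chosen times in $[1/N',T]$, and estimates $\Phi(\theta^*)$ to within $r$ with probability at least $2/3$, for every $\theta^*\in\Theta$. Under the hypotheses of Theorem 1(b) with $\epsilon=1/(2N')$, we have $\operatorname{dist}(\Phi(\hat\theta),\Phi(\theta^*))\le2r$ with probability at least $1-\delta$.

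*Proof.* Fix $\hat\theta$ satisfying (b). Runs of the procedure under $\theta^*$ and under $\hat\theta$ can be coupled so that they differ with probability at most $N'\epsilon/2=1/4$. Since $1/4+1/3+1/3<1$, some output is within $r$ of both values of $\Phi$. ∎

**Remark 1 (polynomial dictionaries).** Let $R\ge1$, and let $\chi$ be a smooth cut-off equal to $1$ on $\{|x|\le R\}$ and supported in $\{|x|\le2R\}$. The coefficients $\chi\mu_\theta$ and $\chi D_\theta+(1-\chi)I$ are still affine in $\theta$. Suppose the dictionary consists of polynomials of fixed degree and the model is uniformly elliptic on the larger ball for $\theta\in\Theta^+$. Then Assumption 1 holds with $B$ polynomial in $d,R,T$, the coefficient bounds and the inverse ellipticity constant. Let $\pi_R$ be the probability that the true process is ever outside the smaller ball before time $T$. By coupling, Theorem 1 holds for the learned cut-off SDE with error $\epsilon+2\pi_R$ and failure probability $\delta+N(L+1)\pi_R$.

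**Remark 2 (kernel distances).** The list $\mathcal F$ may be redrawn in every round, and (a) then holds for the last list. For a kernel $\mathbb E_\omega\cos(\omega\cdot(x-y))$, the squared maximum mean discrepancy is $\mathbb E_\omega Z$, where $Z=|\langle p_t-p_t^{\hat\theta},e^{i\omega\cdot x}\rangle|^2\le4$. If $\mathbb EZ>3\epsilon^2$, then $\mathbb P(Z>2\epsilon^2)\ge\epsilon^2/4$. Take the sines and cosines of $\lceil4\epsilon^{-2}\log(k_*L/\delta)\rceil$ fresh frequencies in each round. With probability at least $1-2\delta$, the discrepancy is then at most $2\epsilon$ at all snapshot times $t_l\ge\epsilon$. Thus, under our hypotheses, a nonconvex fit of the kind used in [10] is achieved in polynomial time.

## 3 High-dimensional examples

Two explicit families show which parts of Theorem 1 cannot be removed. After a cut-off with negligible effect, both satisfy Assumption 1 with $B$ polynomial in $d$.

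### 3.1 Linear problem with a hidden rotation

Let $\phi=\phi_1$, let $e_0$ be the first coordinate vector, and let $T=\pi/2$. The unknown is a skew-symmetric matrix $A$ with Frobenius norm at most $d^2$, and

$$dX_t=(A-I/d)X_t\,dt+\sqrt{2/d}\,dW_t,\qquad p_0(x)=\phi(x)\big(1+\tfrac12\sin(\sqrt d\,e_0\cdot x)\big).\tag{4}$$

The marginals are explicit, so they supply the classifier. Algorithm 1 therefore learns this family in total variation in polynomial time.

A *query method with tolerance $\nu$* sees the data only through statistical queries [21]. It names a time $t$ and a function $\psi\in L^2(\phi)$. It receives $\langle p_t,\psi\rangle$ with an arbitrary error of size at most $\nu\operatorname{sd}_\phi(\psi)$, where $\operatorname{sd}_\phi$ is the standard deviation under $\phi$. Since $\phi/2\le p_t\le3\phi/2$, this is the order of the sampling error for $\nu^{-2}$ samples. Algorithm 1 is a query method with polynomially many queries and inverse-polynomial tolerance.

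**Theorem 2.** Let $d\ge100$ and $\nu=e^{-d/64}$. Consider a query method with tolerance $\nu$ that makes at most $1/\nu$ queries and outputs a law $q$. Suppose that either

1. all queries are chosen, possibly at random, before any answer is seen; or
2. the queries are adaptive, but none has a time in $(0,d^{-1/2})$.

Then, for some SDE in (4) and some admissible answers, $\|q-p_T\|\ge1/20$ with probability at least $1/2-\nu$.

Case 1 covers WCR with any widths and any prescribed distribution of centres, as well as polynomial or Fourier test functions. In each case, every entry of the linear system is built from averages of functions fixed in advance. Case 2 shows that adaptivity needs closely spaced snapshots. The proof is in Appendix C.

### 3.2 Problem with one unknown coefficient

Let $m=d-2$ be even, and write the state as $(z,y)\in\mathbb R^2\times\mathbb R^m$. For $\theta\in[-1,1]$ and $T=\pi/2$, consider

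$$dz=\big(\theta(-z_2,z_1)-z\big)dt+\sqrt2\,dW,\qquad dy=m^{-1}dW'.\tag{5}$$

The initial law is specified by a map $G:\{0,1\}^{m/2}\to\{0,1\}^m$. Draw $z(0)\sim\mathcal N(0,I)$. If $z_1(0)>0$, let $y(0)$ be the image under $G$ of a uniform string. Otherwise let $y(0)$ be uniform on $\{0,1\}^m$.

An algorithm may draw samples at any times. We say that it *succeeds* if, for both $\theta^*=1$ and $\theta^*=-1$, it outputs $\hat\theta\in[-1,1]$ with $\|p_T^{\hat\theta}-p_T\|\le1/10$ with probability at least $2/3$.

**Theorem 3.**

1. If one-way functions exist, there is a polynomial-time computable $G$ such that no probabilistic polynomial-time Turing machine succeeds for all large $m$, even when it knows $G$.
2. If $G$ is an unknown uniformly random map and $m$ is large, success requires at least $2^{m/4}/3$ samples, whatever the running time.

The proof is in Appendix D.

## 4 Conclusion

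Under Assumption 1 and with dense snapshots, active collocation removes the rank condition from WCR and gives bounds polynomial in the dimension. Up to a logarithm, it needs only as many rows as there are unknowns. Fixed test functions cannot give a total variation guarantee of this kind in the statistical query model. For a known initial law, the remaining computational difficulty is classification between two simulated populations.

These are complexity results. We have not optimized the exponents or run experiments, and the model must be well specified. The factor in Theorem 1(c) is polynomial only when $b^2T=O(\log B)$. It remains open which other nonlinear models admit efficient classifiers, and what the sharp snapshot spacing is.

## Appendix A. Error analysis

Write $X\lesssim Y$ when $X\le B^CY$ for an absolute constant $C$. In Steps 1–5 these constants do not depend on $c_1$ or $c$. Put $\lambda=\log(1/\eta)\ge1$, and let $N_0$ be the batch size. We fix $c_0$ in Step 3, then $c_1$ in Step 5, and $c$ last. By taking $c$ large, we obtain

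$$\Delta t\le B^{-C}\eta^7,\qquad N_0\ge B^C\eta^{-2}\lambda^2\log\frac{ML}{\eta\delta}\tag{6}$$

for any prescribed absolute constant $C$. Surplus samples may be discarded.

**Step 1: Bound the derivatives of the test functions.**

We use Bernstein's method, as in [22], and track the constants.

**Lemma 2.** For $\theta\in\Theta^+$, $|f|\le1$, $0<\rho\le1$, $0\le s\le T$ and $0\le j\le4$,

$$\max_{i\le j}\|\nabla^iP_s^\theta f_\rho\|_\infty\lesssim(s+\rho^2)^{-j/2}.$$

*Proof.* The coefficients and $f_\rho$ belong to $C_b^\infty$. Hence $u=P_s^\theta f_\rho$ solves $\partial_su=\mathcal L_\theta u$ and has bounded derivatives of every order on $[0,T]\times\mathbb R^d$. Let $Q_j=|\nabla^ju|^2$, with the Euclidean tensor norm. If $v=\partial^\alpha u$ and $|\alpha|=j$, then

$$(\partial_s-\mathcal L_\theta)v^2=-2\nabla v\cdot D_\theta\nabla v+2v\,[\partial^\alpha,\mathcal L_\theta]u.$$

The commutator vanishes for $j=0$. For $1\le j\le4$, it is a combination of derivatives of $u$ of orders $1,\dots,j+1$ with coefficients $\lesssim1$. Ellipticity and Young's inequality give

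$$(\partial_s-\mathcal L_\theta)Q_j\le-\frac{Q_{j+1}}B+\Lambda\sum_{i=1}^jQ_i,\qquad1\le\Lambda\lesssim1.$$

Set $r=s+\rho^2\le2B$, $\kappa=1/(12\Lambda B^2)$ and $Q=\sum_{j=0}^4(\kappa r)^jQ_j$. Note that $\kappa r\le1$. In the resulting upper bound for $(\partial_s-\mathcal L_\theta)Q$, the coefficient of $Q_5$ is negative. For $1\le j\le4$, the coefficient of $Q_j$ is at most

$$(\kappa r)^{j-1}\big(-B^{-1}+4\kappa+8\Lambda\kappa B\big)\le0.$$

The maximum principle gives $Q\le\sup Q|_{s=0}$. This is $\lesssim1$, since differentiating the Gaussian kernel gives $|\nabla^jf_\rho|\lesssim\rho^{-j}$. Thus $Q_i\lesssim r^{-i}\lesssim r^{-j}$ for $i\le j$. ∎

**Step 2: Estimate the error of the rows.**

Fix a probe. Lemma 2 gives $\|\mathcal K\psi_t\|_\infty\lesssim(t_l-t+\gamma^2)^{-1}$. This bound increases with $t$, so its left Riemann sum is at most its integral. Therefore

$$|w|+\sum_{l'<l}(t_{l'+1}-t_{l'})\|\mathcal K\psi_{t_{l'}}\|_\infty\lesssim\lambda.\tag{7}$$

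Also,

$$\Big|\frac d{dt}\langle p_t,\mathcal K\psi_t\rangle\Big|=|\langle p_t,(\mathcal L_{\theta^*}\mathcal K-\mathcal K\mathcal L_\theta)\psi_t\rangle|\lesssim(t_l-t+\gamma^2)^{-2}.$$

The quadrature error is at most $\Delta t$ times the integral of this derivative bound, so it is $\lesssim\Delta t/\gamma^2=\Delta t/\eta^6$.

The probes of a round are chosen before its batch is used. Over all rounds, the algorithm forms at most $K=k_*L(M+2n)(nL+2)$ scalar averages. Apply Hoeffding's inequality conditionally on the past, and take a union bound. With probability at least $1-\delta/2$, each average has error at most $\sqrt{2\log(4K/\delta)/N_0}$ times the sup norm of its integrand.

By (6) and (7), every listed probe then satisfies

$$|\hat g-g|\le\frac\eta2,\qquad|\hat w-w|\le\frac\eta{6B},\tag{8}$$

with half of each allowance unused. Appendix B uses the other half, and failure probability $\delta/2$, for simulation error. From now on we assume (8). Since $|\theta^*-\theta|\le3B$, it implies

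$$|\hat y-\hat w\cdot\theta^*|=|\hat g-\hat w\cdot(\theta^*-\theta)|\le\eta.\tag{9}$$

**Step 3: Count the rounds.**

Write $|v|_V^2=v^\top Vv$. With $k$ rows, (9) gives $J(\theta^*)\le k\eta^2$, and hence $J(\hat\theta)\le(k+1)\eta^2$. Therefore

$$|\hat\theta-\theta^*|_V^2\le4B^2+2\eta^{-2}\big(J(\hat\theta)+J(\theta^*)\big)\le\beta^2.\tag{10}$$

Every listed probe has $|\theta-\hat\theta|_V\le1$. If its row is added, then (9) and (10) give

$$(\beta+1)\eta\le|\hat w\cdot(\theta^*-\theta)|\le(\beta+1)|\hat w|_{V^{-1}}.$$

Adding the row thus multiplies $\det V$ by $1+\eta^{-2}|\hat w|_{V^{-1}}^2\ge2$. By (7) and (8), $|\hat w|\le B^C\lambda$, with $C$ independent of $c_0$. After $k\le k_*$ rows,

$$2^k\le\det V\le\big(1+k_*B^{2C}\lambda^2\eta^{-2}\big)^n.$$

Hence $k\le C'n(c_0\log B+\lambda)$ for an absolute $C'$. Fix $c_0$ large enough that this is less than $B^{c_0}\lambda$. The algorithm then returns within $k_*$ rounds, with $O(n\log(B/\epsilon))$ rows. In its last round, every listed probe has

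$$|g|\le(\beta+3)\eta,\qquad\text{where }\beta\lesssim\lambda^{1/2}.\tag{11}$$

**Step 4: Remove the smoothing.**

The next lemma uses the coefficient-freezing argument of [23].

**Lemma 3.** For $\theta\in\Theta^+$, $0<\rho\le1$ and $\rho\le t\le T$, we have $\|p_t^\theta-p_t^\theta*\phi_\rho\|\lesssim\rho^{1/2}$.

*Proof.* Put $h=\rho^{3/2}$, $\sigma=\sqrt{2D_\theta}$ and $Y=X_{t-h}+\sigma(X_{t-h})(W_t-W_{t-h})$. By ellipticity, $\operatorname{Lip}\sigma\lesssim1$. The bound on the drift and the Itô isometry give $\mathbb E|X_t-Y|\lesssim h$.

For $|f|\le1$, put $F=f_\rho-f_{\rho/2}$. Since $\operatorname{Lip}F\lesssim1/\rho$, we have $|\mathbb EF(X_t)-\mathbb EF(Y)|\lesssim h/\rho$.

Given $X_{t-h}$, the variable $Y$ is Gaussian with covariance $\Sigma\succeq(h/B)I$. The derivative in $s\ge0$ of a Gaussian density with covariance $\Sigma+sI$ has $L^1$ norm at most $\operatorname{tr}(\Sigma+sI)^{-1}\lesssim1/h$. Integrating from $\rho^2/4$ to $\rho^2$ gives $|\mathbb EF(Y)|\lesssim\rho^2/h$. Thus

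$$\|p_t^\theta*\phi_\rho-p_t^\theta*\phi_{\rho/2}\|\lesssim h/\rho+\rho^2/h=2\rho^{1/2}.$$

Sum this over the scales $2^{-j}\rho$. The smoothed laws converge in norm, and their weak limit is $p_t^\theta$. ∎

In version (a), let $t\in[\epsilon,T]$ and choose $l\ge1$ with $|t-t_l|\le\Delta t$. For every $\theta\in\Theta^+$ we have $|\partial_t\langle p_t^\theta,f_\gamma\rangle|\lesssim\gamma^{-2}$. Together with (11) and Lemma 3, this gives, for $f\in\mathcal F$,

$$|\langle p_t-p_t^{\hat\theta},f\rangle|\lesssim\beta\eta+\Delta t/\gamma^2+\gamma^{1/2}\lesssim\lambda^{1/2}\eta.\tag{12}$$

**Step 5: Pass from the axes to the whole ellipsoid.**

Version (b) compares $\hat\theta$ only with the $n$ points $\hat\theta+v_i$. The following identity shows that these comparisons control $\theta^*$, although the marginals depend nonlinearly on the parameter.

**Lemma 4.** Write $\theta^*-\hat\theta=\sum_ia_iv_i$, $\theta^i=\hat\theta+v_i$ and $q_t^i=p_t^{\theta^i}-p_t^{\hat\theta}$. For $|f|\le1$, $\rho>0$ and $\psi_t=P_{\tau-t}^{\theta^*}f_\rho$,

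$$\langle p_\tau-p_\tau^{\hat\theta},f_\rho\rangle=\sum_ia_i\Big[\langle q_\tau^i,f_\rho\rangle+\int_0^\tau\langle q_t^i,(\theta^*-\theta^i)\cdot\mathcal K\psi_t\rangle\,dt\Big].\tag{13}$$

*Proof.* Put $z=\int_0^\tau\langle p_t^{\hat\theta},\mathcal K\psi_t\rangle\,dt$. Apply (1) with $\theta=\theta^*$, first for $\theta'=\hat\theta$ and then for $\theta'=\theta^i$:

$$\langle p_\tau^{\hat\theta}-p_\tau,f_\rho\rangle=(\hat\theta-\theta^*)\cdot z,$$

$$\langle p_\tau^{\theta^i}-p_\tau,f_\rho\rangle=(\theta^i-\theta^*)\cdot\Big(z+\int_0^\tau\langle q_t^i,\mathcal K\psi_t\rangle\,dt\Big).$$

Subtracting shows that the $i$-th bracket in (13) equals $v_i\cdot z$. The first equation shows that the left side of (13) equals $\sum_ia_iv_i\cdot z$. ∎

In the last round, the values of $g$ for the two probes that use $f_{il}$ differ by $\langle q_{t_l}^i,(f_{il})_\gamma\rangle$. By (3) and (11),

$$\|q_{t_l}^i*\phi_\gamma\|\le B(2\beta+7)\eta.$$

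This also holds for $l=0$, since $q_0^i=0$.

Let $u$ be bounded and Lipschitz. Moving $t$ to the nearest snapshot time changes $\langle q_t^i,u\rangle$ by $\lesssim\sqrt{\Delta t}\operatorname{Lip}u$. Replacing $u$ by $u_\gamma$ changes it by $\lesssim\gamma\operatorname{Lip}u$. Hence, for all $t\in[0,T]$,

$$|\langle q_t^i,u\rangle|\lesssim\beta\eta\|u\|_\infty+\eta^3\operatorname{Lip}u.$$

Take $\rho=\eta^2$ in Lemma 4. Lemma 2 gives

$$\int_0^\tau\|\mathcal K\psi_t\|_\infty\,dt\lesssim\lambda,\qquad\operatorname{Lip}f_\rho+\int_0^\tau\operatorname{Lip}(\mathcal K\psi_t)\,dt\lesssim\eta^{-2}.$$

Each bracket in (13) therefore has absolute value $\lesssim\lambda\beta\eta$. By (10), $\sum_i|a_i|\le\sqrt n\,\beta$. Take the supremum over $f$ and apply Lemma 3. For $\tau\in[\epsilon,T]$ we obtain

$$\|p_\tau-p_\tau^{\hat\theta}\|\lesssim\lambda\beta^2\eta+\eta\lesssim\lambda^2\eta.\tag{14}$$

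Finally, $\lambda\le(c_1+3)B\log(e/\epsilon)$. The errors in (12) and (14) are thus at most $(c_1+3)^2B^{C-c_1}\epsilon$, with $C$ independent of $c_1$. A large $c_1$ makes this at most $\epsilon$. This proves the error bounds (a) and (b) of Theorem 1. ∎

## Appendix B. Computational complexity analysis

**Evaluation of the test functions.** An Euler step of length $h$ from $x$ is the diffusion with coefficients frozen at $x$. Apply Dynkin's formula twice to this diffusion and twice to the exact one. Both map $u$ to $u(x)+h\mathcal L_\theta u(x)$, up to an error $\lesssim h^2\max_{j\le4}\|\nabla^ju\|_\infty$.

Apply this to $u=P_{jh}^\theta f_\gamma$, use Lemma 2, and sum over the steps. For the Euler chain $\bar X$ started at $x$, with $h$ dividing $s$, and an independent standard Gaussian $Z$,

$$|P_s^\theta f_\gamma(x)-\mathbb Ef(\bar X_s+\gamma Z)|\lesssim h\gamma^{-4}.\tag{15}$$

This is uniform in $x$ and in $|f|\le1$. With $h\le B^{-C}a\gamma^4$, an average of $O(a^{-2}\log(2/\delta'))$ paths evaluates $\psi_t(x)$ to accuracy $a$, with failure probability $\delta'$. A bounded unbiased evaluation of $f$ is enough.

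By Lemma 2, finite differences of width $\zeta\le1$ then evaluate $\mathcal K\psi_t(x)$ with error $\lesssim\zeta\gamma^{-3}+a\zeta^{-2}$. Take $\zeta=B^{-C}\eta\gamma^3$ and $a=B^{-C}\eta\zeta^2$ with $C$ large. Let $\delta'$ be $\delta/2$ divided by the number of evaluations. These errors fit the unused allowance in (8), and their cost is polynomial.

Step 1 of the algorithm minimizes a convex quadratic with polynomially bounded coefficients, so projected gradient descent takes polynomial time. Step 2 is Gram–Schmidt orthogonalization. This proves the running time in Theorem 1.

**Proof of Theorem 1(c).** Fix $\theta,\theta',t$ and a step $h$ dividing $t$. Let $Y_0\sim p_0$, let the increments of $Y$ be independent $\mathcal N(0,2hI)$ variables, and put $U=Y_{t/h}+\gamma Z$. The Euler chain with parameter $\theta$ has likelihood ratio

$$R_\theta=\exp\sum_j\Big(\tfrac12\mu_\theta(Y_j)\cdot(Y_{j+1}-Y_j)-\tfrac h4|\mu_\theta(Y_j)|^2\Big)$$

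with respect to $Y$. Conditioning one step at a time gives $\mathbb ER_\theta^2\le e^{b^2T/2}$.

The difference of the two smoothed Euler laws has density $r(x)=\mathbb E[R_{\theta'}-R_\theta\mid U=x]$ with respect to the law of $U$. Given $U=x$, the path $Y$ is an explicit Gaussian mixture, which can be sampled in polynomial time. Let $\hat r$ be the average of $R_{\theta'}-R_\theta$ over $K$ conditionally independent paths. Output $\operatorname{sign}\hat r$, so that $f(x)=\mathbb E[\operatorname{sign}\hat r\mid U=x]$.

Since $r\operatorname{sign}\hat r\ge|r|-2|\hat r-r|$ and $(R_{\theta'}-R_\theta)^2\le R_{\theta'}^2+R_\theta^2$,

$$\mathbb E[r(U)f(U)]\ge\mathbb E|r(U)|-2\sqrt{2e^{b^2T/2}/K}.$$

For $K=\lceil32e^{b^2T/2}\eta^{-2}\rceil$, the loss is at most $\eta/2$. By (15), an inverse-polynomial $h$ puts each smoothed Euler law within $\eta/8$ of the exact one. This proves (3), even with $1$ in place of $B^{-1}$. ∎

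## Appendix C. The hidden rotation

**The marginals.** If the SDE (4) starts from $\phi$, it is stationary. In that case $X_0$, given $X_t=x$, is Gaussian with mean $e^{-t/d}e^{-tA}x$ and covariance $(1-e^{-2t/d})I$. Taking the conditional expectation of $p_0/\phi$ gives

$$p_t=\phi\,(1+\alpha_ts_{\xi_t}),\qquad s_\xi(x)=\sin(\xi\cdot x),$$

$$\xi_t=\sqrt d\,e^{-t/d}e^{tA}e_0,\qquad\alpha_t=\tfrac12e^{-(d-|\xi_t|^2)/2}.$$

On $[0,T]$ we have $d-\pi\le|\xi_t|^2\le d$ and $\frac12e^{-\pi/2}\le\alpha_t\le\frac12$.

Gaussian smoothing of this density is also explicit. Variation of constants gives $\sup_{t\le T}|X_t|\le|X_0|+\sup_{s\le1}|\widetilde W_s|$ for a Brownian motion $\widetilde W$, for every skew $A$ and $d\ge100$. The exit probability in Remark 1 therefore has a Gaussian tail in $R$, uniformly in $A$. For a polynomial cut-off radius, the sign of the difference of the explicit smoothed densities satisfies (3). This justifies the polynomial-time claim in Section 3.1.

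**Two candidate matrices.** Put $m=d-1$, and let $e_0,\dots,e_m$ be the coordinate basis. Define a skew matrix $H$, of Frobenius norm at most $d^2$, by

$$He_i=\sqrt{(i+1)(m-i)}\,e_{i+1}-\sqrt{i(m-i+1)}\,e_{i-1}.$$

Differentiation verifies that $u(t)=e^{tH}e_0$ has coordinates

$$u_i(t)=\binom mi^{1/2}\cos^{m-i}t\,\sin^it.$$

Let $S$ change the signs of the coordinates with $i>m/2$. Let $O$ be a Haar-distributed orthogonal matrix that fixes $e_0$. Set

$$A_+=OHO^\top,\qquad A_-=OSHSO^\top.$$

The corresponding vectors $\xi_t^+$ and $\xi_t^-$ have directions $Ou(t)$ and $OSu(t)$. These are opposite at $T=\pi/2$. Using $|\sin|\ge\sin^2$,

$$\|p_T^+-p_T^-\|\ge\alpha_T\big(1-e^{-2|\xi_T|^2}\big)>1/10.\tag{16}$$

**A fixed query cannot separate them.** Fix $\psi$. By centring and scaling, assume that it has mean $0$ and variance $1$ under $\phi$.

Suppose first that $t<d^{-1/2}$. Then $\sin^2t\le1/4$, and Hoeffding's inequality gives

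$$|u(t)-Su(t)|^2=4\,\mathbb P\big(\operatorname{Bin}(m,\sin^2t)>m/2\big)\le4e^{-m/8}.$$

Since $\|s_\xi-s_{\xi'}\|_{L^2(\phi)}\le|\xi-\xi'|$ and $d\ge100$,

$$\langle p_t^+-p_t^-,\psi\rangle^2\le de^{-m/8}\le e^{-d/16}=\nu^4.\tag{17}$$

Now let $t\ge d^{-1/2}$, so that $\cos^{2m}t\le e^{-mt^2}\le1/2$. For either sign, the component of $\xi=\xi_t^\pm$ orthogonal to $e_0$ is uniform on a sphere in $\mathbb R^m$ of squared radius at least $d/4$. Let $\xi'$ be an independent copy. By the spherical cap bound, the cosine of the angle between these two components exceeds $1/2$ in absolute value with probability at most $2e^{-m/8}$. Otherwise $|\xi\pm\xi'|^2\ge d/4$. Since

$$\Gamma:=\langle s_\xi,s_{\xi'}\rangle_{L^2(\phi)}=\tfrac12\big(e^{-|\xi-\xi'|^2/2}-e^{-|\xi+\xi'|^2/2}\big),$$

we get $\mathbb E\Gamma^2\le\frac14(e^{-d/4}+2e^{-m/8})\le e^{-d/8}$.

The operator $\mathbb E[s_\xi\otimes s_\xi]$ on $L^2(\phi)$ has Hilbert–Schmidt norm $(\mathbb E\Gamma^2)^{1/2}\le\nu^4$, which bounds its operator norm. Hence

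$$\mathbb E_O\langle p_t^\pm-\phi,\psi\rangle^2\le\nu^4/4\qquad(t\ge d^{-1/2}).\tag{18}$$

Together, (17) and (18) give $\mathbb E_O\langle p_t^+-p_t^-,\psi\rangle^2\le\nu^4$ for every $t\in[0,T]$.

**Proof of Theorem 2.** Draw $O$ and an independent uniform sign. Define reference answers as follows.

- In case 1, answer $\langle p_t^+,\psi\rangle$.
- In case 2, answer $\langle p_0,\psi\rangle$ at time $0$ and $\langle\phi,\psi\rangle$ at later times.

In the run with these answers, the queries are independent of $O$, and the output is independent of the sign given $O$. By (16), that output is at distance at least $1/20$ from $p_T$ with probability at least $1/2$.

By Markov's inequality, each reference answer is inadmissible with probability at most $\nu^2$. All of them are therefore admissible with probability at least $1-\nu$. Give the reference answer when it is admissible and the exact answer otherwise. The method then fails with probability at least $1/2-\nu$ on average over $O$ and the sign, and hence for some fixed choice of both. ∎

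## Appendix D. The problem with one unknown coefficient

**Proof of Theorem 3.** Let $\omega(y)=1$ if coordinatewise rounding of $y$ gives a point in the range of $G$, and let $\omega(y)=-1$ otherwise. Rounding $y(T)$ recovers $y(0)$ with probability $1-o(1)$. A uniform string lies in the range of $G$ with probability at most $2^{-m/2}$. Thus $\omega(y(T))=\operatorname{sign}z_1(0)$ with probability $1-o(1)$, uniformly in $G$.

Under (5), $z_2(T)$ and $z_1(0)$ are jointly Gaussian and centred, with unit variances and correlation $e^{-T}\sin(\theta T)$. For $f(z,y)=\omega(y)\operatorname{sign}z_2$, the arcsine formula gives

$$\langle p_T^\theta,f\rangle=\frac2\pi\arcsin\big(e^{-\pi/2}\sin(\pi\theta/2)\big)+o(1).$$

On $[-1,1]$, the main term has the sign of $\theta$. At $\theta=\pm1$, its absolute value exceeds $0.13$. For large $m$, the inequality $\|p_T^{\hat\theta}-p_T\|\le1/10$ therefore forces $\operatorname{sign}\hat\theta=\theta^*$.

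Now suppose we have a source of independent strings that are either all outputs of $G$ on uniform seeds or all uniform. Draw $\theta^*=\pm1$ at random. Simulate the requested samples of (5), taking $y(0)$ from the source whenever $z_1(0)>0$. Apart from coin flips, this needs only Gaussian sampling, which can be done to polynomially many digits with negligible statistical error.

With the first source, a successful algorithm recovers $\theta^*$ with probability at least $2/3$. With the uniform source, $z(t)$ is standard Gaussian and independent of $y(t)$ at every time. The samples are then independent of $\theta^*$, so the probability of recovery is at most $1/2$. A successful algorithm thus distinguishes the two sources with advantage at least $1/6$.

For part 1, we use the theorem of [24] and the standard hybrid argument. If one-way functions exist, there is a polynomial-time length-doubling map $G$ such that no polynomial-time algorithm distinguishes polynomially many independent outputs from uniform strings with non-negligible advantage. A successful polynomial-time algorithm would contradict this.

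For part 2, the outputs of a random map are independent and uniform until two seeds coincide. With $K$ samples, the advantage is therefore at most $K^22^{-m/2}$. An advantage of $1/6$ requires $K\ge2^{m/4}/\sqrt6>2^{m/4}/3$. ∎
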